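# Provable Surface Reconstruction with the Inverse Multiquadric Slab Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The slab support vector machine (slab SVM) turns a finite subset of $\mathbb R^3$ into an implicit surface by solving one convex quadratic program. It uses no normals. Here we show that with the inverse multiquadric kernel this surface is provably correct.

Let $M$ be a connected closed surface of class $C^{1,1}$. Suppose that the kernel bandwidth is small, and that the sampling radius $\varepsilon$ and the noise $\eta$ are smaller than the bandwidth by logarithmic factors. Then the reconstruction is ambient isotopic to $M$ for every slab width above a threshold, whose order is $\eta$ plus a power of the bandwidth. For $\eta\le\varepsilon$ and suitable parameters the Hausdorff error is $O(\eta+\varepsilon^a)$, for any $a<2$, and for any $a$ if $M$ is $C^\infty$. For well separated samples with little noise the entire solution path is correct.

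The kernel matters. With the Gaussian, or with any other positive power of the inverse multiquadric, the slab SVM of infinite width fails on some smooth sphere for all samples and all bandwidths.

## 1 Introduction

A surface reconstruction method should return a surface of the right topology, close to the sampled one, once the sample is dense enough. Guarantees of this kind are known for methods built on Voronoi diagrams [AB99], and for moving least squares when oriented normals are part of the input [Kol05]. Radial basis function methods usually rely on normals too, which they use to place constraints on both sides of the surface [CBC+01]. The variational method of [HCJ19] avoids input normals by solving a non-convex problem for them.

The slab SVM of Schölkopf, Giesen and Spalinger [SGS04] needs only the points and is convex. It looks for a function of small kernel norm whose values on the sample lie in an interval of length $\delta$, and it outputs a level set of this function. Eigensatz, Giesen and Manjunath [EGM08] proved that the solution is piecewise linear in $\delta$, and proposed to compute the whole path and search it for a good surface. This leaves two questions: does the path contain a correct surface at all, and if so, where?

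We answer both for the inverse multiquadric $(\sigma^2+|x|^2)^{-1/2}$ and connected closed $C^{1,1}$ surfaces in $\mathbb R^3$. Assume that $\sigma$ is small and that
$$\varepsilon\le c_0\,\sigma/\log^{1/2}(1/\sigma),\qquad \eta\le c_0\,\sigma/\log^2(1/\sigma).$$
Fix $p\in[3/2,2)$, or any $p\ge3/2$ for a $C^\infty$ surface. The constants depend on the surface and on $p$. We show that every width $\delta\ge C(\eta+\sigma^p)$ gives a surface isotopic to the original, however unevenly the points are distributed (Theorem 9).

Taking $\delta$ at this threshold gives the error bounds in the abstract (Corollary 1). For $C^{1,1}$ surfaces they are close to what the data determine, because a bump of bounded curvature and height of order $\varepsilon^2$ fits between points at spacing $\varepsilon$. For well separated samples with little noise no threshold is needed. In that case a single linear system, which interpolates the constant $1$, already reconstructs the surface (Corollary 2). For the Gaussian kernel used in [SGS04, EGM08], the corresponding guarantee fails at $\delta=\infty$ (Theorem 10).

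The reason for the positive result is electrostatic. The potential of a charged conductor is constant inside and smaller outside. The inverse multiquadric is a strictly superharmonic smoothing of the Coulomb kernel, so it makes the potential slightly larger inside than on the surface. This excess has order only $\sigma$. We have to control the discrete solution to better precision, although its coefficients may be large and of both signs.

To our knowledge this is the first topological guarantee for the slab SVM, and for kernel interpolation that uses only points on the surface. The closest results in learning theory concern density level sets [VV06] and Hausdorff consistency of support estimators [DRT14]; they do not give an isotopic surface. Electrostatic ideas have been used for normal estimation [SCC+25] and shape representation [PPDH26]. Our weighted energy follows the idea of weighted positivity from elliptic theory [Maz02]. We also use two standard tools of scattered data approximation, norming sets and band-limited test functions [Wen05].

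## 2 The slab SVM

Let $Y=\{y_1,\dots,y_n\}\subset\mathbb R^3$, and let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space of the strictly positive definite kernel
$$k_\sigma(x-y)=\frac1{4\pi\sqrt{\sigma^2+|x-y|^2}}.$$
The factor $1/4\pi$ only rescales the slab width. For $\delta\in[0,\infty]$ the *slab SVM* is
$$\begin{array}{ll}\min_{w,\rho}&\frac12\|w\|_{\mathcal H_\sigma}^2-\rho\\ \text{s.t.}&\rho\le w(y_i)\le\rho+\delta\quad\text{for all } i.\end{array}$$
Its solution is unique [EGM08]. We put $f_\delta=w-\rho$ and call $Z_\delta=f_\delta^{-1}(0)$ the *reconstruction*. A small multiple of an interpolant of the constant $1$ has negative objective value, so $\rho>0$.

It is convenient to rescale the bandwidth to one. Put $R=1/\sigma$, $k=k_1$ and $\mathcal H=\mathcal H_1$, with norm $\|\cdot\|$. A bar denotes multiplication by $R$, as in $\bar y_i=Ry_i$. The map $g\mapsto Rg(\cdot/R)$ takes $\mathcal H_\sigma$ onto $\mathcal H$ and multiplies squared norms by $R^3$.

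For $\omega\in[0,\infty]$ let $U_\omega\in\mathcal H$ be the function of least norm with $R\le U_\omega\le R+\omega$ on $\bar Y$. Holding $\rho$ at its optimal value shows that
$$\frac R\rho\,w(\cdot/R)=U_\omega\qquad\text{for }\omega=R\delta/\rho.\tag{1}$$
The Karush–Kuhn–Tucker conditions say that $U_\omega=\sum_i\gamma_ik(\cdot-\bar y_i)$, where
$$\gamma_i>0\ \Rightarrow\ U_\omega(\bar y_i)=R,\qquad \gamma_i<0\ \Rightarrow\ U_\omega(\bar y_i)=R+\omega.\tag{2}$$

We need the norm explicitly. With the heat kernel $H_t(x)=(4\pi t)^{-3/2}\exp(-|x|^2/4t)$ we have
$$k=\int_0^\infty \exp(-1/4t)\,H_t\,dt,\qquad \frac1{4\pi|x|}=\int_0^\infty H_t(x)\,dt.\tag{3}$$
Hence convolution with $k$ has the Fourier multiplier $K_1(r)/r$, where $r=|\xi|$ and $K_0,K_1$ are the modified Bessel functions. With the unitary Fourier transform,
$$\|g\|^2=\int s\,|\hat g|^2,\qquad s(\xi)=r^2b(r),\qquad b(r)=\frac1{rK_1(r)}.$$
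Put $\varrho=K_0/K_1\in(0,1)$. Then $b(0)=1$, $b'=\varrho b$ and $b''=(2\varrho^2-1+\varrho/r)b$. Therefore
$$1\le b\le\exp r,\qquad 0\le b'\le b,\qquad |b''|\le(1+1/r)\,b.\tag{4}$$
Since $b$ grows exponentially, all $g\in\mathcal H$ and $j\ge1$ satisfy
$$\|\nabla g\|_2\le\|g\|,\quad \|D^jg\|_2\le C_j\|g\|,\quad \|g\|_\infty\le\|\hat g\|_1\le C\|g\|,\quad \big\|g/|x|\big\|_2\le2\|g\|.\tag{5}$$
The last bound is Hardy's inequality.

## 3 Surface reconstruction

Let $M\subset\mathbb R^3$ be a connected compact $C^{1,1}$ surface without boundary, with outer unit normal $\mathbf n$. Every point of $M$ is touched from both sides by balls of some fixed radius $r_0$. The map $(y,t)\mapsto y+t\mathbf n(y)$, $|t|<r_0$, is a homeomorphism onto the $r_0$-neighborhood of $M$.

We call $Y$ an *$(\varepsilon,\eta)$-sample* if every point of $M$ is within $\varepsilon$ of $Y$ and every point of $Y$ is within $\eta$ of $M$.

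Fix $p\in[3/2,2)$. If $M$ is $C^\infty$, any $p\ge3/2$ is permitted. Put $\lambda=\log(1/\sigma)$. Through Section 6 we assume that $Y$ is an $(\varepsilon,\eta)$-sample with
$$\sigma\le c_0,\qquad \varepsilon\le c_0\,\sigma\lambda^{-1/2},\qquad \eta\le c_0\,\sigma\lambda^{-2}.\tag{6}$$
We call the sample *tight* if, in addition, $\eta\le\sigma^{3/2}$ and its points have pairwise distances at least $\sigma\lambda^{-3/4}$.

The letters $c,C$ denote positive constants that depend only on $M$ and $p$. They do not depend on $c_0$, which will be decreased finitely many times. The quantities
$$h=\bar\eta+\bar\varepsilon^{\,2},\qquad \theta=\lambda\big(\bar\eta^{1/2}+\bar\varepsilon^{\,2}+\sigma^{1/8}\big)$$
tend to zero with $c_0$. We write $d(x)$ for the distance from $x$ to $\bar M=RM$. The area of $\bar M$ inside any ball of radius $r$ is at most $Cr^2$.

**Lemma 1** *Let $g$ be smooth, let $y\in\bar M$, and let $G(y)$ be the maximum of $|\nabla g|+|D^2g|$ on the unit ball around $y$. Then $g(y)$ is within $ChG(y)$ of a convex combination of values of $g$ on $\bar Y$.*

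**Proof.** In the tangent plane at $y$ take an equilateral triangle with center $y$ and circumradius $3\bar\varepsilon$. For each corner choose a sample point within $\bar\varepsilon$ of the nearby point of $\bar M$ above that corner. The inradius exceeds $\bar\varepsilon$, so $y$ is a convex combination of the projections of these three sample points. The points are within $5\bar\varepsilon$ of $y$ and within $\bar\eta+C\sigma\bar\varepsilon^2$ of the plane. Apply Taylor's formula at $y$. □

## 4 A comparison function

We first construct a positive charge on the surface whose potential almost solves the problem. For a density $g$ on $M$ let
$$\mathcal Sg(x)=\int_M\frac{g(y)}{4\pi|x-y|}\,dy,\qquad \mathcal Kg(x)=\int_Mk_\sigma(x-y)g(y)\,dy.$$
We use the following classical facts, valid for $0<\alpha<1$; see [DLM21] and the Schauder theory in [GT01].

- For $g\in C^\alpha(M)$, the function $\mathcal Sg$ is continuous, and it is $C^{1,\alpha}$ up to $M$ from both sides with norm $O(\|g\|_{C^\alpha})$. Its normal derivative drops by $g$ across $M$.
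- The map $g\mapsto\mathcal Sg|_M$ has a bounded inverse $\Lambda:C^{1,\alpha}(M)\to C^\alpha(M)$. If $M$ is $C^\infty$, then $\Lambda:C^{j+1,\alpha}\to C^{j,\alpha}$ is bounded for all $j$.

Let $m=\Lambda1$ be the equilibrium density. Then $\mathcal Sm=1$ inside $M$ and $\mathcal Sm<1$ outside. Hopf's lemma gives $m>0$.

**Lemma 2** *There are a number $\tau=C_1(\bar\eta+\sigma^{p-1})$, with $C_1\ge1$, and a density $\mu$ on $\bar M$ with $c\le\mu\le C$, such that $u(x)=\int_{\bar M}k(x-y)\mu(y)\,dy$ has the following properties.*

*(a) $R\le u\le R+\tau$ on $\bar Y\cup\bar M$.*

*(b) $|D^ju|\le C_j$ for $j\ge1$. For $y\in\bar M$ and $|t|\le1$,*
$$\nabla u(y+t\mathbf n)=-\frac{\mu(y)}2\Big(1+\frac t{\sqrt{1+t^2}}\Big)\mathbf n+O(\sqrt\sigma).$$

*(c) Where $d\ge1$, we have $u\ge R+c$ inside $\bar M$ and $u\le R-c$ outside.*

**Proof.** The function
$$\varphi_\sigma=-\Delta k_\sigma=\frac{3\sigma^2}{4\pi}(\sigma^2+|x|^2)^{-5/2}$$
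is a probability density, and $\mathcal Kg=\varphi_\sigma*\mathcal Sg$. The density $\varphi_1$ has finite moments of all orders below two. Its one-dimensional marginal is $\frac12(1+t^2)^{-3/2}$.

For $y\in M$ and any $\alpha<1$ we have $\mathcal Sm(y+z)=1-m(y)(z\cdot\mathbf n)_++O(|z|^{1+\alpha})$. Integration against $\varphi_\sigma$ gives
$$\mathcal Km=1-\sigma m/2+O(\sigma^{1+\alpha})\quad\text{on }M.\tag{7}$$
We claim that there is a correction $g$ with
$$\|g\|_\infty+\|\nabla\mathcal Sg\|_\infty\le C\sqrt\sigma\tag{8}$$
and $\mathcal K(m+g)=1+O(\sigma^p)$ on $M$.

*The case $p<2$.* Choose $\alpha'>0$ with $\alpha=p-1+\alpha'<1$. Mollify a $C^\alpha$ extension of $m$ at scale $\sigma$. This gives $\tilde m$ with $|\tilde m-m|\le C\sigma^\alpha$ and $\|\tilde m\|_{C^{1,\alpha'}}\le C\sigma^{p-2}$. Put $g=\sigma\Lambda\tilde m/2$. Then $g$ and $\nabla\mathcal Sg$ are $O(\sigma^{p-1})$. Hence on $M$
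$$\mathcal Kg=\mathcal Sg+O(\sigma^p)=\sigma m/2+O(\sigma^p),$$
and the claim follows from (7).

*The case $M\in C^\infty$.* The operator $\mathcal T=(\mathcal S-\mathcal K)/\sigma$ on $M$ has a radial kernel $T(r)$ with
$$|(r\partial_r)^jT(r)|\le\frac{C_j\,\sigma}{r(\sigma+r)^2}.$$
The integral of the right side over a plane does not depend on $\sigma$. In a chart $X$, write the evaluation point as $X(z)$ and the integration point as $X(z+z')$. All $z$-derivatives of positive order of $\log|X(z+z')-X(z)|$ are bounded uniformly in $z'$. A partition of unity and differentiation under the integral therefore show that $\mathcal T$ is bounded on each $C^j(M)$, uniformly in $\sigma$.

Take an integer $J\ge p$ and put $g=\sum_{i=1}^J(\sigma\Lambda\mathcal T)^im$. Then $\|g\|_{C^1}\le C\sigma$. By telescoping, $\mathcal K(m+g)=1-\sigma\mathcal T(\sigma\Lambda\mathcal T)^Jm=1+O(\sigma^p)$ on $M$. This proves the claim.

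The gradient of $\mathcal K(m+g)$ is bounded, so this function is $1+O(\eta+\sigma^p)$ on $Y\cup M$. Multiply $m+g$ by $1+C(\eta+\sigma^p)$ to make it at least $1$ there. Absorbing the factor into $g$ preserves (8). Now $\mu=(m+g)(\cdot/R)$ gives $u=R\,\mathcal K(m+g)(\cdot/R)$, and (a) holds.

Let $V$ be the Newton potential of $\mu$, so that $u=\varphi_1*V$. Since $\nabla V$ is bounded, so are all derivatives of $u$ of positive order. By (8),
$$\nabla V(y+z)=-\mu(y)\,\mathbf n\,\mathbf 1[\,y+z\text{ is outside}\,]+O\big(\sqrt{\sigma(1+|z|)}\big).\tag{9}$$
The outside differs from the half-space $z\cdot\mathbf n>0$ only where $|z\cdot\mathbf n|\le C\sigma|z|^2$. For $|t|\le1$ this set has mass $O(\sigma)$ under $\varphi_1(z-t\mathbf n)\,dz$. The half-space has mass $\frac12(1+t/\sqrt{1+t^2})$. This proves (b).

Integrating (b) gives $u(y-\mathbf n)\ge R+c$. Since $u$ is superharmonic, the minimum principle gives the inner half of (c).

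For the outer half, (7) and (8) give $V(y)=u(y)+\mu(y)/2+O(\sqrt\sigma)$. By (9),
$$V(y+\mathbf n)=u(y)-\mu(y)/2+O(\sqrt\sigma)\le R-c.$$
Finally $u\le V$, and $V$ is harmonic outside and vanishes at infinity. □

Note that $\langle u,g\rangle=\int_{\bar M}g\mu$ for $g\in\mathcal H$. In particular $\|u\|^2\le CR^3$.

## 5 A weighted energy

The norm of $U_\omega-u$ collects errors from a surface of area about $R^2$, so it is too coarse for pointwise estimates. We localize it. Place the origin at an arbitrary point of $\bar M$ and put
$$\chi(x)=\frac1{L^2+|x|^2},\qquad E(g)=\sum_{j=0}^3\|x_j\chi g\|^2,\qquad x_0:=L.$$
Here $x_1,x_2,x_3$ are the coordinates, so $\sum_{j=0}^3x_j^2\chi=1$.

To choose $L$, note that (4) gives
$$\Delta s=6b+6rb'+r^2b''\le6+(13r+r^2)b.$$
Considering small and large $r$ separately, we find an absolute constant $A$ with
$$\tfrac12\Delta s\le3.2+As.\tag{10}$$
We fix $L\ge10$ with $L^2\ge10A$. The area bound gives $\int_{\bar M}\chi\le C\lambda$.

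Multiplication by $\psi=x_j\chi$ is bounded on $\mathcal H$. Indeed, $\hat\chi$ is a multiple of $\exp(-Lr)/r$, so $|\hat\psi|\le Cr^{-2}\exp(-2r)$. Also, by (4),
$$\sqrt{s(\xi)}\le C\exp(|\xi-\zeta|)\big(\sqrt{s(\zeta)}+|\xi-\zeta|\big).$$
Young's inequality gives $\|\psi g\|\le C(\|g\|+\|\hat g\|_1)\le C\|g\|$.

**Lemma 3** *For $g\in\mathcal H$ put $v=\sqrt\chi\,g$ and $B(g)=\int_{\bar M}\chi g^2+R^{-2}\|g\|^2$. Then*
$$\int\chi v^2\le\frac12\int|\nabla v|^2+CB(g).$$

**Proof.** We start with the usual proof of Hardy's inequality in a half-space. On $x_3\ge0$ put $x^*=x+(0,0,1)$ and $\Psi=(x_3+1)|x^*|^{-3/2}$. Then $-\Delta\Psi=\frac94\Psi/|x^*|^2$, and $\partial_3\Psi\le\Psi$ on $x_3=0$. For a compactly supported Lipschitz function $F$, integrating $|\nabla F|^2\ge\nabla\Psi\cdot\nabla(F^2/\Psi)$ gives
$$\frac94\int_{x_3>0}\frac{F^2}{|x^*|^2}\le\int_{x_3>0}|\nabla F|^2+\int_{x_3=0}F^2.$$
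Since $\chi\le1.01/|x^*|^2$, adding the mirror image of this inequality yields
$$\int\chi F^2\le0.45\int|\nabla F|^2+\int_{x_3=0}F^2.$$

For a small constant $r_1$, the part of $\bar M$ in $|x|\le r_1R$ is a graph of small slope over the tangent plane at the origin. The shear that flattens it preserves volume and changes $\chi$ and gradient lengths by factors close to one. For $F$ supported in this ball we thus have
$$\int\chi F^2\le0.48\int|\nabla F|^2+C\int_{\bar M}F^2.$$

Take $F=\zeta v$, where $0\le\zeta\le1$ is supported in the ball, equals one on the ball of half the radius, and has $|\nabla\zeta|\le C/R$. Use $|\nabla F|^2\le1.04|\nabla v|^2+26|\nabla\zeta|^2v^2$. The cutoff term and the omitted part of $\int\chi v^2$ are both bounded by
$$C\int_{|x|\ge r_1R/2}\chi^2g^2\le CR^{-2}\int \frac{g^2}{|x|^2}\le CR^{-2}\|g\|^2.\qquad\square$$

**Lemma 4** *There is a constant $C_2$ such that every $g\in\mathcal H$ satisfies*
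$$\tfrac1{10}E(g)\le\langle g,\chi g\rangle+C_2B(g).\tag{11}$$
*Moreover,*
$$\sup\chi g^2\le CE(g),\qquad \int\chi|D^jg|^2\le C_jE(g)\quad(j\ge1).\tag{12}$$

**Proof.** By density it suffices to prove (11) when $\hat g$ is smooth and compactly supported. Put $W=\chi g$ and $I=\int W^2=\int\chi v^2$. We have $g=\sum_jx_j^2W$. Integration by parts in $\xi$, followed by (10), gives
$$\langle g,W\rangle=E(g)-\frac12\int\Delta s\,|\hat W|^2\ge E(g)-3.2I-A\|W\|^2\ge0.9E(g)-3.2I.$$

The functions $o_j=x_j\sqrt\chi$ form a unit vector, and $\sum_j|\nabla o_j|^2=(3-|x|^2\chi)\chi\ge2\chi$. Since $x_jW=o_jv$, (5) and Lemma 3 give
$$E(g)\ge\sum_j\int|\nabla(o_jv)|^2\ge\int|\nabla v|^2+2I\ge4I-CB(g).$$
Thus $3.2I\le0.8E(g)+CB(g)$, which proves (11).

For (12) put $g_l=x_l\chi g$. Then $\chi g^2=\sum_lg_l^2$ and $g=\sum_lx_lg_l$. The second identity gives
$$\chi|D^jg|^2\le C_j\sum_l\big(|D^jg_l|^2+\chi|D^{j-1}g_l|^2\big).$$
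Now apply (5) to each $g_l$. □

## 6 The Solution Path

We compare $U=U_\omega$ with $u$. Write
$$e=U-u=k*\nu,$$
where the signed measure $\nu$ consists of the point masses $\gamma_i$ at $\bar y_i$ and the density $-\mu$ on $\bar M$.

Fix a constant $\omega_0\in(0,1]$ with $2C_2\omega_0\le\min\mu$. For small $c_0$ we have $2\tau\le\omega_0$. We call $\omega$ *allowed* if $\omega\ge2\tau$ or the sample is tight. Put
$$\Gamma=\begin{cases}0&\text{if }\omega\ge2\tau,\\ \sup_x\sum_{|\bar y_i-x|\le1}|\gamma_i|&\text{otherwise,}\end{cases}\qquad\quad \Theta=\tau(1+\Gamma)+h^2.$$

**Lemma 5** *If $\omega\le\omega_0$, then*
$$\|e\|^2\le CR^2\Theta,\qquad |e(x)|\le C(1+d(x))\sqrt{\lambda\Theta}.$$
*Where $d\le1$ we also have $|D^je|\le C_j\sqrt{\lambda\Theta}$ for all $j$.*

**Proof.** Let $\gamma_i^\pm$ be the positive and negative parts of $\gamma_i$. By (2) and Lemma 2(a),
$$\gamma_i\,e(\bar y_i)\le(\tau-\omega)\gamma_i^-.\tag{13}$$
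For $\psi=1$ or $\psi=\chi$, the value $\psi(\bar y_i)$ is at most $C$ times the integral of $\psi$ over the part of $\bar M$ within distance one of $\bar y_i$. Therefore
$$\langle e,\psi e\rangle=\sum_i\gamma_i\psi(\bar y_i)e(\bar y_i)-\int_{\bar M}\psi e\mu\le\int_{\bar M}\psi\,(C\tau\Gamma-\mu e).\tag{14}$$

Define $G$ as in Lemma 1, with $g=e$. The Sobolev inequality on balls of radius two, together with (5) and (12), gives
$$\int_{\bar M}G^2\le C\|e\|^2,\qquad\int_{\bar M}\chi G^2\le CE(e).$$
On $\bar Y$ we have $-\tau\le e\le\omega$. By Lemma 1, at each point of $\bar M$ we can write $e=z+O(hG)$ with $z\in[-\tau,\omega]$. Since $z^2\le\omega_0(z+2\tau)$, the choice of $\omega_0$ gives
$$C_2e^2-\mu e\le C(\tau+hG+h^2G^2)\quad\text{on }\bar M.\tag{15}$$

Take $\psi=1$ in (14), and use (15) and Cauchy–Schwarz:
$$\|e\|^2\le C\big(\tau(1+\Gamma)R^2+hR\|e\|+h^2\|e\|^2\big).$$
As $h$ is small, $\|e\|^2\le CR^2\Theta$.

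Next take $\psi=\chi$ and insert (14) into (11). By (15),
$$E(e)\le C\big(\tau(1+\Gamma)\lambda+h\sqrt{\lambda E(e)}+h^2E(e)+\Theta\big).$$
Hence $E(e)\le C\lambda\Theta$ for every choice of origin on $\bar M$. Given $x$, choose as origin a nearest point of $\bar M$. The pointwise bounds follow from (12) and the Sobolev inequality. □

The bound on $e$ grows with the distance from the surface, whereas the margin in Lemma 2(c) is only a constant. To remove this growth we need a rough bound on the total variation $|\nu|$. We will use
$$\|F*\nu\|_\infty\le\|s(D)F\|_1\|e\|_\infty,\qquad \|s(D)F\|_1\le C\|s\hat F\|_{W^{2,2}},\tag{16}$$
where $s(D)$ is the Fourier multiplier with symbol $s$, and $F$ is a Gaussian or a band-limited Schwartz function. The first inequality follows from $F*\nu=(s(D)F)*e$. The second is Cauchy–Schwarz with the weight $1+|x|^2$.

**Lemma 6** *If $\omega\le\omega_0$ is allowed, then*
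$$\tau\Gamma\le C\sigma^{1/4}(1+\|e\|_\infty),\qquad |\nu|\le CR^{p+2}(1+\|e\|_\infty).$$

**Proof.** Suppose first that $\omega\ge2\tau$. Then $\Gamma=0$, and $\|e\|\le CR$ by Lemma 5. From (13),
$$0\le\|e\|^2\le-\tau\sum_i\gamma_i^-+\|u\|\|e\|.$$
As $\tau\ge R^{1-p}$, we get $\sum_i\gamma_i^-\le CR^{p+2}$. By (2),
$$R\sum_i\gamma_i^+=\|U\|^2+(R+\omega)\sum_i\gamma_i^-.$$
Since $u$ is feasible, $\|U\|\le\|u\|$, and the bound on $|\nu|$ follows.

Otherwise the sample is tight, so the points of $\bar Y$ are $\lambda^{-3/4}$-separated. Fix a real Schwartz function $F_0$ with $F_0(0)=1$ whose Fourier transform is supported in the unit ball. Put $F(x)=F_0(A'\lambda^{3/4}x)$. For a large absolute constant $A'$, a packing argument gives $\sum_{j\ne i}|F(\bar y_i-\bar y_j)|\le1/2$ for all $i$. Also $\int_{\bar M}|F(x-y)|\mu(y)\,dy\le C$.

Evaluating $F*\nu$ at a sample point with largest $|\gamma_i|$ gives $\max_i|\gamma_i|\le C+2\|F*\nu\|_\infty$. A unit ball contains $O(\lambda^{9/4})$ sample points. Hence (4) and (16) give
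$$\Gamma\le\exp(C\lambda^{3/4})(1+\|e\|_\infty)\le R^{1/4}(1+\|e\|_\infty).$$
Both claims follow, because $\tau\le C\sqrt\sigma$ for a tight sample and $|\nu|\le CR^2(1+\Gamma)$. □

**Lemma 7** *For every allowed $\omega\in[0,\infty]$ we have $\|e\|_\infty\le C\theta$ and $\|U_\omega\|^2\le CR^3$. Where $d\le1$ we have $|D^je|\le C_j\theta$. Moreover, $U_\omega=U_\infty$ for $\omega\ge C\theta$.*

**Proof.** First let $\omega\le\omega_0$. Let $\tilde e$ be the Newton potential of $\nu$. By (3), away from the support of $\nu$,
$$\tilde e-e=\int_0^\infty\big(1-\exp(-1/4t)\big)\,H_t*\nu\;dt.$$

For $t\ge1$ the functions $t\,s(\xi/\sqrt t)\exp(-|\xi|^2)$ are bounded in $W^{2,2}$, by (4). By scaling, $\|s(D)H_t\|_1\le C/t$. So by (16) the range $t\ge t_0$ contributes at most $\|e\|_\infty/8$, if $t_0$ is a large constant.

Where $d(x)\ge\ell\ge2$, the range $t\le t_0$ contributes at most $C|\nu|\exp(-(\ell-1)^2/8t_0)$. Take $\ell=C\sqrt\lambda$ with $C$ large. By Lemma 6 this contribution is then at most $\sigma(1+\|e\|_\infty)$. Together,
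$$|\tilde e-e|\le\tfrac14\|e\|_\infty+\sigma\qquad\text{where }d\ge\ell.$$

In that region $\tilde e$ is harmonic, and it vanishes at infinity. The maximum principle gives
$$\|e\|_\infty\le\max_{d\le\ell}|e|+\tfrac12\|e\|_\infty+2\sigma.$$
By Lemma 5 we conclude that $\|e\|_\infty\le C\lambda\sqrt\Theta+4\sigma$. Lemma 6 and the definition of $\theta$ give $\lambda^2\Theta\le C\theta^2(1+\|e\|_\infty)$. Thus
$$\|e\|_\infty\le C\theta\sqrt{1+\|e\|_\infty}.$$
It follows that $\|e\|_\infty\le C\theta$ and $\lambda^2\Theta\le C\theta^2$. Lemma 5 now gives the remaining bounds for $\omega\le\omega_0$.

Finally, on $\bar Y$ we have $U_{\omega_0}\le R+\tau+C\theta\le R+C\theta<R+\omega_0$. So no upper constraint is active at $\omega_0$. By convexity $U_{\omega_0}=U_\infty$. This function is feasible, and hence optimal, for every $\omega\ge C\theta$. In particular the bounds extend to all $\omega>\omega_0$. □

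It remains to relate $\omega$ to the slab width.

**Lemma 8** *We always have $\rho\le C$. If $R\delta$ is allowed, then also $\rho\ge c$.*

**Proof.** The optimal value is negative, so $\|w\|_{\mathcal H_\sigma}^2\le2\rho$. For $y\in M$ let $y^*$ be a nearest sample point, and let $g$ be the average of $k_\sigma(\cdot-y^*)$ over $M$. Since $\varepsilon\le\sigma$, we have $k_\sigma(y^*-z^*)\le C/|y-z|$, and thus $\|g\|_{\mathcal H_\sigma}\le C$. Therefore $\rho\le\langle w,g\rangle_{\mathcal H_\sigma}\le C\sqrt\rho$.

For the lower bound take $g=U_{R\delta}(R\,\cdot)/R$. It satisfies $1\le g\le1+\delta$ on $Y$, and $\|g\|_{\mathcal H_\sigma}\le C$ by Lemma 7. The pair $(tg,t)$ is feasible for $0\le t\le1$. Hence $-\rho\le Ct^2-t$, and a small constant $t$ gives the claim. □

**Theorem 9** *Let $M\subset\mathbb R^3$ be a connected closed $C^{1,1}$ surface and $3/2\le p<2$. If $M$ is $C^\infty$, any $p\ge3/2$ is permitted. There are $c_0,C>0$, depending only on $M$ and $p$, with the following property. Let $Y$ be an $(\varepsilon,\eta)$-sample and let $\sigma$ satisfy (6). Assume that*
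$$C(\eta+\sigma^p)\le\delta\le\infty,\qquad\text{or that }Y\text{ is tight and }0\le\delta\le\infty.$$
*Then the slab SVM with kernel $k_\sigma$ satisfies:*

*(i) $Z_\delta=\{y+t_\delta(y)\mathbf n(y):y\in M\}$ for a continuous function $t_\delta$ with $|t_\delta|<\sigma$. This is a regular analytic surface, ambient isotopic to $M$. The function $f_\delta$ is positive inside it and negative outside.*

*(ii) $|t_\delta|\le C\sigma\theta$, and the outer normals of $M$ and $Z_\delta$ at corresponding points make an angle of at most $C\theta$.*

*(iii) For every integer $N\ge1$ there is a constant $C_N$, depending only on $M$, $p$ and $N$, such that*
$$|t_\delta|\le C_N\big(\delta+\eta+\sigma^p+\sigma(\varepsilon/\sigma)^N\big).$$

*Moreover, $Z_\delta=Z_\infty$ for all $\delta\ge C\sigma\theta$.*

**Proof.** By Lemma 8, both $R\delta$ and $\omega=R\delta/\rho$ are allowed, and they agree up to a constant factor. By (1) it suffices to study the level set $\{U=R\}$ of $U=U_\omega$.

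Lemmas 2 and 7 show that where $d\ge1$ we have $U>R$ inside and $U<R$ outside. For $y\in\bar M$ and $|t|\le1$ they give
$$\nabla U(y+t\mathbf n)=-\frac{\mu(y)}2\Big(1+\frac t{\sqrt{1+t^2}}\Big)\mathbf n+O(\theta).$$
So $U$ has slope at most $-c$ along each of these normal segments, and it takes the value $R$ exactly once on each. The position $t(y)$ of that point is continuous in $y$, and
$$|t(y)|\le C|U(y)-R|\le C\theta.\tag{17}$$
Moving $0$ to $t(y)$ by piecewise linear homeomorphisms of the segments $[-1,1]$ gives an ambient isotopy. This proves (i) and (ii). The last assertion of the theorem follows from Lemma 7.

For (iii) it is enough, by (17), to show that
$$|U(y)-R|\le C_N(\omega+\tau+\bar\varepsilon^N)\qquad(y\in\bar M).\tag{18}$$
Put $r=8N^2\bar\varepsilon$. If $r>1/4$, then (18) follows from (17). Otherwise let $D_r$ be the disk of radius $r$ around $y$ in the tangent plane.

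If $p\ge2$, let $X$ parametrize the $C^\infty$ surface $\bar M$ as a graph over $D_r$. If $p<2$, let $X$ be the inclusion of $D_r$; it differs from the graph by $O(\sigma)=O(\tau)$. In both cases $F=U\circ X-R$ has $N$-th derivatives bounded by $C_N$. Every point of $D_r$ is within $2\bar\varepsilon$ of a point $z\in D_r$ that is the projection of a nearby sample point. That sample point is within $C\tau$ of $X(z)$, so $|F(z)|\le\omega+C\tau$.

Let $Q$ be the Taylor polynomial of $F$ at $y$ of degree $N-1$. Markov's inequality on a disk says that $|\nabla Q|\le N^2r^{-1}\max_{D_r}|Q|$ on $D_r$. Therefore
$$\max_{D_r}|Q|\le\omega+C\tau+C_N\bar\varepsilon^N+\tfrac14\max_{D_r}|Q|.$$
Since $Q(y)=U(y)-R$, this proves (18). □

**Corollary 1** *Let $M$ and $p$ be as in Theorem 9, and let $0<a<p$. For all sufficiently small $\varepsilon$, all $\eta\le\varepsilon$ and every $(\varepsilon,\eta)$-sample, the parameters*
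$$\sigma=\varepsilon^{a/p},\qquad\delta=C(\eta+\varepsilon^a)$$
*give a surface that is ambient isotopic to $M$ and has Hausdorff distance $O(\eta+\varepsilon^a)$ from it. Thus every $a<2$ is attained, and every $a$ if $M$ is $C^\infty$.*

**Proof.** The ratio $\varepsilon/\sigma$ is a positive power of $\varepsilon$, so (6) holds for small $\varepsilon$. Take $N$ large in (iii). □

## 7 The two ends of the path

### 7.1 The zero slab SVM

At $\delta=0$ the slab SVM reduces to a linear system [EGM08]. For evenly spaced samples the bandwidth can be chosen without knowing the surface.

**Corollary 2** *Let $M\subset\mathbb R^3$ be a connected closed $C^{1,1}$ surface, and fix $q>0$. Let $Y$ be an $(\varepsilon,\varepsilon^2)$-sample with pairwise distances at least $q\varepsilon$, and put $\sigma=\varepsilon\log^{2/3}(1/\varepsilon)$. If $\varepsilon$ is small enough in terms of $M$ and $q$, then $Z_\delta$ is ambient isotopic to $M$ for every $\delta\in[0,\infty]$. In particular, if $\gamma$ solves*
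$$\sum_j\frac{\gamma_j}{\sqrt{\sigma^2+|y_i-y_j|^2}}=1\qquad(i=1,\dots,n),$$
*then the equation $\sum_j\gamma_j(\sigma^2+|x-y_j|^2)^{-1/2}=1$ defines a surface that contains $Y$, is ambient isotopic to $M$, and has Hausdorff distance $o(\varepsilon)$ from $M$.*

**Proof.** We have $\bar\varepsilon\sim\lambda^{-2/3}$. For small $\varepsilon$, condition (6) therefore holds and the sample is tight. Apply Theorem 9 with $p=3/2$ and $N=2$. □

### 7.2 The open slab SVM

At $\delta=\infty$ all coefficients are non-negative. This alone rules out the Gaussian and the other powers of the inverse multiquadric.

**Theorem 10** *Let $\kappa(t)=\exp(-t/2)$, or $\kappa(t)=(1+t)^{-\beta/2}$ with $\beta>0$ and $\beta\ne1$. There are a $C^\infty$ surface $M\subset\mathbb R^3$, diffeomorphic to a sphere, and a number $r>0$ with the following property. No function*
$$f(x)=\sum_i\gamma_i\,\kappa\big(|x-y_i|^2/\sigma^2\big)-\rho\qquad(y_i\in M,\ \gamma_i\ge0,\ \sigma>0,\ \rho\in\mathbb R)$$
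*is positive inside $M$ and negative outside $M$ at all points of distance at least $r$ from $M$.*

**Proof.** We will choose $M$ so that it contains an open piece of a plane. Suppose that there are such functions $f_j$ with $r_j\to0$. Normalize their coefficients to form probability measures $\nu_j$ on $M$.

We first show that $\sigma_j\to0$. Otherwise, along a subsequence, $\sigma_j\to\sigma\in(0,\infty]$ and $\nu_j\to\nu$ weakly. The functions
$$\sigma_j^2\int\big(\kappa(|x-y|^2/\sigma_j^2)-1\big)\,d\nu_j(y)$$
converge to a real analytic function $F$. For $\sigma=\infty$ it is $\kappa'(0)\int|x-y|^2d\nu(y)$. Every value of $F$ inside $M$ is at least every value outside, so $F$ is constant on $M$. By analyticity it is constant on a whole plane. This is impossible, because $F$ is everywhere larger than its limit at infinity.

It remains to exclude small bandwidths. Let $P(y)$ be the average of $|x-y|^{-\beta}$ over the unit sphere. It is radial, and $P(0)=1$. Since $\Delta|x|^{-\beta}=\beta(\beta-1)|x|^{-\beta-2}$, inside the unit ball $P$ increases strictly with $|y|$ if $\beta>1$, and decreases strictly if $\beta<1$.

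*The Gaussian, and $\beta>1$.* Let $M$ be a slightly flattened sphere around the origin, inside the open unit ball and close to its boundary. We claim that for small $\sigma$ and all $y\in M$, the average of $\kappa(|x-y|^2/\sigma^2)$ over $|x|=1$ exceeds its value at $x=0$.

For $\beta>1$ this follows from $P(y)>|y|^{-\beta}$, which holds when $|y|$ is close to one. For the Gaussian it holds because a fixed fraction of the unit sphere is within $1/2$ of $y$, while $|y|>0.9$. Hence the average of $f_j$ over the unit sphere exceeds $f_j(0)>0$ for large $j$. But $f_j<0$ on that sphere.

*The case $\beta<1$.* The function $P$ is continuous on the closed unit ball. It is at most one there, and less than one on the boundary. So for some $\sigma_0>0$,
$$P(y)<(\sigma_0^2+|y|^2)^{-\beta/2}\qquad(|y|\le1).$$
The singularity $|x|^{-\beta}$ is uniformly integrable over spheres. The inequality therefore persists if we average over a bowl $\Sigma$, obtained by slightly shrinking the unit sphere and removing a small open cap.

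Let $M$ be a smooth sphere with a flat piece that bounds a thin neighborhood of $\Sigma$ within the unit ball. The origin is outside $M$. For $\sigma_j\le\sigma_0$ the average of $f_j$ over $\Sigma$ is less than $f_j(0)$. But for large $j$ we have $f_j>0$ on $\Sigma$ and $f_j(0)<0$. □

## 8 Conclusions

Under the sampling conditions (6), the slab width of the inverse multiquadric SVM does not have to be tuned to obtain the right topology. Every width above $C(\eta+\sigma^p)$ gives it, and for tight samples every width does. Our error bound is best when the width is at most of the order of this threshold.

The constants depend on the surface, in particular on the minimum of its equilibrium density, which can be very small in deep cavities. Our sampling condition also uses one scale for the whole surface, whereas the Voronoi methods adapt to the local feature size. It would be interesting to know whether a variable bandwidth removes these restrictions. Finally, Theorem 10 concerns non-negative coefficients. We do not know whether the Gaussian kernel can succeed on the same surfaces with a very thin slab.
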